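# Exact limits of multivariate variable selection when measurements have unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Null-beamforming selects random-effects covariates in a multivariate regression without modelling the dependence between measurements. This article determines the best that any method can do in that situation. There are $n$ measurements, $J$ responses and $p$ independent standard Gaussian covariates. At most $k=p^{\vartheta+o(1)}$ covariates, $\vartheta<1$, carry Gaussian random effects, whose correlation matrix has bounded norm, and $k+\log p=o(n)$.

Let $J$ be proportional to $n$. Let the noise be Gaussian, with any well-conditioned covariance between its $nJ$ entries, known at most up to rotations of rows and columns. We find the exponent of the minimax number of selection errors. The critical variance component for exact selection is $2(\sqrt{\log p}+\sqrt{\log k})/\sqrt{n^3\mathcal I}$, where $\mathcal I$ depends only on the limits of $n/J$ and of the singular value distribution of the noise. A polynomial-time null-beamformer with a data-driven spectral filter comes arbitrarily close to this value.

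If instead the responses are independent, $J/n\to\infty$, and the Gaussian noise covariance is only known to have eigenvalues in $[\lambda_-,\lambda_+]$, the same formula holds with $\mathcal I=4\pi^2/\{3(\lambda_+-\lambda_-)^2\}$. No number of responses lowers this threshold. We also show that the signal-to-noise index of Zhang and Oftadeh is optimal for inverse Wishart noise spectra in the proportional regime.

**MSC2020 subject classifications:** Primary 62J05, 62C20; secondary 60B20.

**Keywords and phrases:** Multivariate random-effects regression, null-beamforming, dependent measurements, minimax selection, free Fisher information.

## 1. Introduction

Cell lines, related individuals and sensors around a head all give measurements whose errors are dependent, usually in an unknown way. Suppose that $J$ responses and $p$ covariates are recorded on $n$ such units, and that

$$Y=XB+E.\tag{1.1}$$

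Here $X=(x_1,\dots,x_p)$ is $n\times p$, the $J$ columns of $B$ are random effects with mean zero and covariance $\Sigma$, and $E$ is an $n\times J$ noise matrix. The variance component of covariate $a$ is $\gamma_a=\Sigma_{aa}$. The task is to find the active set $\nu_0=\{a:\gamma_a>0\}$. In the basic case, the columns of $E$ have a common unknown covariance $\Lambda$.

Zhang and Oftadeh [26] proposed principal variable analysis (PVA) for this problem. It shrinks the response covariance, nulls the covariates already found, and ranks the others by a beamformer's power or signal-to-noise ratio (SNR). Their consistency theory needs $J\gg n^4\log n$ unless the response covariance is sparse, and variance components of order at least $n^{-1/5}$. Their simulations, however, succeed with $J$ comparable to $n$, and they favour SNR over power.

Three questions remain. How weak can an effect be and still be found when the dependence is unknown? Which index finds it? Can more responses make up for not knowing $\Lambda$?

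Earlier work does not answer these questions. Sharp selection boundaries are known for one response in white noise [3, 7]. Joint support recovery with independent noise is studied in [9, 16, 19], and [5] studies moment-based selection in multiresponse mixed models. The closest methods are those of Li, Aue and Paul [12] and Robinson and Latimer [20]. They optimize spectral shrinkage in tests based on independent observations, and [20] expresses the best shrinker through Hilbert transforms. Their optimality is within a family of statistics. Here the observations themselves are dependent, and the comparison is with all selectors.

We make three contributions, all for a standard Gaussian design, Gaussian effects with a correlation matrix of bounded norm, and $k+\log p=o(n)$.

First, for $J$ proportional to $n$, we obtain the exact threshold and error exponent under well-conditioned Gaussian noise of unknown orientation. Its $nJ\times nJ$ covariance need not be sparse, stationary or separable. It affects the answer only through the singular values of the noise, which can be read from the data. The threshold has order $\sqrt{\log p}/n^{3/2}$, and a null-beamformer reaches it to within any fixed factor larger than one.

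Secondly, we show that responses cannot replace knowledge of $\Lambda$. If only the bounds $\lambda_-I\preceq\Lambda\preceq\lambda_+I$ are known and $J/n\to\infty$, the threshold is

$$\frac{\sqrt3\,(\lambda_+-\lambda_-)}{\pi}\cdot\frac{\sqrt{\log p}+\sqrt{\log k}}{n^{3/2}},\tag{1.2}$$

however fast $J$ grows.

Finally, when $\Lambda$ has an inverse Wishart spectrum and $J$ is proportional to $n$, we show that the SNR index with the limiting Ledoit–Wolf shrinkage is optimal, and that the power index is not.

Section 2 describes the method and Section 3 states the theorems. Section 4 treats the existing indices and Section 5 concludes. Appendix A lists the known results used, and Appendix B contains the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The spectral distribution of a symmetric matrix is the empirical law of its eigenvalues. Positive constants $c,C$ may change from line to line.

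## 2. Methodology

### 2.1. Spectral filters and their information

Let $S=YY^T/J$ and $\xi_a=x_a/\|x_a\|$. With a linearly shrunk covariance $S+sI$, both PVA indices are functions of $\xi_a^T(S+sI)^{-1}\xi_a$ and $\xi_a^T(S+sI)^{-2}\xi_a$. We therefore consider, for a general filter $f$, the index

$$T_f(a)=\xi_a^Tf(S)\xi_a-n^{-1}\operatorname{tr}f(S).\tag{2.1}$$

Suppose that $n/J\to y\in[0,\infty)$, and that the spectral distribution of $EE^T/J$ tends to a compactly supported law $\mu$. Put

$$m(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad G(z)=yz\,m(z)^3-(1-y)\,m(z)^2,\qquad L(f)=-\frac1{2\pi i}\oint f(z)G(z)\,dz,$$

where the contour surrounds the support of $\mu$. Let $M_j$ be the moments of $\mu$, and set $\tilde M_0=1$ and $\tilde M_j=yM_j$ for $j\ge1$. Expanding $G$ at infinity gives $L(1)=0$ and

$$L_q:=L(\lambda^q)=\sum_{i+j+l=q-1}\tilde M_iM_jM_l.\tag{2.2}$$

In pure noise, $T_f(a)$ has variance about $2\operatorname{Var}_\mu(f)/n$. Lemma B.2 shows that a small variance component shifts it by about $n\gamma_aL(f)$. We call $e(f)=L(f)^2/\operatorname{Var}_\mu(f)$ the *efficacy* of $f$. Its supremum over polynomials is the *information*

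$$\mathcal I=\mathcal I(\mu)=\sup_f\,\{2L(f)-\operatorname{Var}_\mu(f)\}\in(0,\infty].\tag{2.3}$$

**Proposition 2.1.** *Suppose that $\mathcal I<\infty$.*

*(i) There is a unique $f^*\in L^2(\mu)$ with $L(f)=\int ff^*d\mu$ for all $f$ analytic near the support. It has mean zero, and $\mathcal I=\int f^{*2}d\mu$. Write $m(\lambda+i0)=h(\lambda)+i\pi\rho(\lambda)$. Then, almost everywhere on $\{\rho>0\}$,*

$$f^*=y\lambda\,(3h^2-\pi^2\rho^2)-2(1-y)h.$$

*(ii) If $y=0$ and $\mu$ is carried by an interval of length $\Delta$, then $\mathcal I\ge4\pi^2/(3\Delta^2)$.*

For $y=0$, $\mathcal I$ is Voiculescu's free Fisher information [24], and the proposition follows from known facts [15, Chapter 8]. That functional also governs the denoising of large rotation-invariant matrices [18].

### 2.2. Estimation of the optimal filter

Fix a degree $D$. Let $\mathbf L=(L_1,\dots,L_D)^T$ and $H=(M_{i+j}-M_iM_j)_{1\le i,j\le D}$, and define

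$$v=(H+I/D)^{-1}\mathbf L,\qquad f_D(\lambda)=\sum_{q=1}^Dv_q\lambda^q,\qquad \mathcal I_D=\mathbf L^Tv.\tag{2.4}$$

Then $L(f_D)=\mathcal I_D>0$ and $\operatorname{Var}_\mu(f_D)\le\mathcal I_D$. Also $\mathcal I_D=\max_v\{2\mathbf L^Tv-v^THv-\|v\|^2/D\}$, so $\mathcal I_D\uparrow\mathcal I$ as $D\to\infty$.

We estimate $f_D$ and $\mathcal I_D$ by using the spectral moments of $S$ in (2.2) and (2.4), with $y$ replaced by $n/J$. This is a matrix analogue of score matching [8]. The noise covariance is never estimated.

### 2.3. Selection procedure

The inputs are a bound $k$ on $|\nu_0|$, the degree $D$ and a constant $u>0$.

*Initialization:* Put $\epsilon=\{(k+\log p)/n\}^{1/8}$ and $n_1=\lceil\epsilon n\rceil$. Superscripts $(1)$ and $(2)$ denote the first $n_1$ rows and the remaining rows. Set $\omega=\emptyset$.

*Nulling:* Let $P_\omega$ project onto the orthogonal complement of $\{x^{(1)}_l:l\in\omega\}$, and let $Y_\omega=P_\omega Y^{(1)}$. For $a\notin\omega$, compute

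$$t_a=\|Y_\omega^Tx_a^{(1)}\|^2-\|Y_\omega\|_F^2.$$

If $|\omega|<k$ and $\max_at_a>\epsilon^2n_1\|Y_\omega\|^2$, add a maximizer to $\omega$ and repeat. Otherwise stop, and call the resulting set $\hat\omega$. This variant of simultaneous matching pursuit [22] removes the strong effects.

*Final selection:* Let the columns of $\Pi$ be an orthonormal basis of the orthogonal complement of $\{x_l^{(2)}:l\in\hat\omega\}$, which has dimension $n'=n-n_1-|\hat\omega|$. Compute $S$, $\hat f_D$, $\hat{\mathcal I}_D$ and (2.1) from $Y'=\Pi^TY^{(2)}$ and $x_a'=\Pi^Tx_a^{(2)}$, with $n'$ in place of $n$. Return

$$\hat\nu=\hat\omega\cup\Big\{a\notin\hat\omega:\ T_{\hat f_D}(a)>2u\sqrt{\hat{\mathcal I}_D\log p/n}\Big\}.$$

## 3. Theory

Fix $K>1$. Let $\mathcal S(k,\gamma)$ be the set of $\Sigma$ such that $|\nu_0|\le k$, $\gamma_a\ge\gamma$ for all $a\in\nu_0$, and the correlation matrix of the active effects has spectral norm at most $K$. That matrix may be singular, and the variance components have no upper bound. Throughout,

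$$\gamma=2g\sqrt{\log p/n^3}$$

for a constant $g>0$. We use the following conditions.

**(C0).** The matrices $X$, $B$ and $E$ are independent. The entries of $X$ are independent $N(0,1)$, and the columns of $B$ are independent $N(0,\Sigma)$.

**(C1).** As $n\to\infty$, we have $p\to\infty$, $n/J\to y\in[0,\infty)$, $k+\log p=o(n)$ and $\log k/\log p\to\vartheta\in[0,1)$.

**(C2).** There are a constant $K_1$ and a law $\mu$ with the following property. For all $\delta,M>0$, with probability $1-O(p^{-M})$, we have $\|E\|^2\le K_1J$ and the spectral distribution of $EE^T/J$ is within Lévy distance $\delta$ of $\mu$.

**(C3).** We have $y>0$. The entries of $E$ are jointly Gaussian with mean zero, and their $nJ\times nJ$ covariance has eigenvalues in a fixed interval $[1/K_0,K_0]$. The spectral distribution of $EE^T/J$ tends to $\mu$ in probability.

**Remark 3.1.** Condition (C2) allows non-Gaussian and even deterministic noise. Condition (C3) covers independent $N(0,\Lambda)$ columns, serially dependent responses, and sums of Kronecker products as in multi-trait mixed models [25]. Its convergence requirement always holds along a subsequence.

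Under (C1), (C3) implies (C2). The norm bound fails with probability at most $e^{-cn}$ (Appendix A). The average of a Lipschitz function of the singular values of $E/\sqrt J$ is $C/n$-Lipschitz in $E$, so Gaussian concentration gives the rest.

**Theorem 3.1.** *Assume (C0)–(C2). Fix $D$ and $0<u<r\le g\sqrt{\mathcal I_D}$. Then the procedure of Section 2.3 satisfies*

$$\sup_{\Sigma\in\mathcal S(k,\gamma)}\mathbb E|\hat\nu\triangle\nu_0|\le p^{1-u^2+o(1)}+k\,p^{-(r-u)^2+o(1)}.$$

For a class of noise laws, let

$$\mathcal R_n=\inf_{\hat\nu}\ \sup\ \mathbb E|\hat\nu\triangle\nu_0|.$$

The infimum is over all selectors based on $(X,Y)$. The supremum is over the class and over $\mathcal S(k,\gamma)$. *Exact selection* means $\mathcal R_n\to0$.

**Theorem 3.2.** *Assume (C0), (C1) and (C3). Take the class of laws of $O_1EO_2^T$, where $O_1$ and $O_2$ are deterministic orthogonal matrices. Then $\mathcal I(\mu)<\infty$. With $r=g\sqrt{\mathcal I(\mu)}$ and $u_r=(r^2+1-\vartheta)/(2r)$,*

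$$\mathcal R_n=\begin{cases}(1+o(1))\,k,& r^2<1-\vartheta,\\ p^{\,1-u_r^2+o(1)},& r^2>1-\vartheta.\end{cases}\tag{3.1}$$

*In particular, exact selection is possible if $r>1+\sqrt\vartheta$ and impossible if $r<1+\sqrt\vartheta$. When $r^2>1-\vartheta$, the procedure with $u=u_r$ attains the exponent to any prescribed accuracy once $D$ is large.*

The lower bound holds even for a statistician who knows the noise law up to the two rotations. For independent $N(0,\Lambda)$ columns, this means knowing every eigenvalue of $\Lambda$. The procedure needs none of this knowledge: if $r>1+\sqrt\vartheta$, it achieves exact selection with $u$ slightly above one and $D$ large.

The next theorem covers the many-response regime studied in [26].

**Theorem 3.3.** *Assume (C0) and (C1) with $y=0$, and fix $0<\lambda_-<\lambda_+$. Take the class of noise matrices with independent $N(0,\Lambda)$ columns and $\lambda_-I\preceq\Lambda\preceq\lambda_+I$. Then (3.1) holds with*

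$$r=g\sqrt{\mathcal I^\circ},\qquad \mathcal I^\circ=\frac{4\pi^2}{3(\lambda_+-\lambda_-)^2}.$$

*The threshold for exact selection is therefore (1.2). For large $D$, the procedure attains the exponent to any prescribed accuracy, uniformly over the class. The lower bound holds for every $J$, and even if $\Lambda+X\Sigma X^T$ is observed exactly.*

Zhang and Oftadeh also note that fixed-effects and random-effects formulations have not been compared. For independent responses, they have the same selection limits.

**Corollary 3.1.** *Let the noise columns be independent $N(0,\Lambda)$. Then Theorems 3.2 and 3.3 remain true if $B$ ranges instead over the deterministic matrices with at most $k$ non-zero rows, each of squared norm at least $J\gamma$, whose normalized non-zero rows have a Gram matrix of norm at most $K$.*

## 4. Efficiency of the existing indices

By Proposition 2.1, $e(f)/\mathcal I$ is the squared correlation of $f$ and $f^*$ under $\mu$. For standard white noise and $y>0$, the Marchenko–Pastur equation gives $yG=(z-1)m+1$. Hence $f^*=(\lambda-1)/y$ and $\mathcal I=1/y$, and the marginal index $\xi_a^TS\xi_a$ is optimal.

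Dependence changes the answer. With the matrix $S$ of the final selection step, the nulled SNR index of [26] with loading $s>0$ is proportional to

$$\mathrm{SNR}_a=\frac{\xi_a^T(S+sI)^{-1}\xi_a}{\xi_a^T(S+sI)^{-2}\xi_a}.$$

Linearizing its logarithm gives the filter

$$f_s(\lambda)=\frac{(\lambda+s)^{-1}}{m(-s)}-\frac{(\lambda+s)^{-2}}{m'(-s)}.$$

Let $\hat f_s$ be the same function computed from the spectral distribution $\hat\mu$ of $S$. The power index corresponds to the filter $-(\lambda+s)^{-1}$.

For $\alpha>1$, the *inverse Wishart law* is the limiting spectral distribution of $(\alpha-1)(ZZ^T/n)^{-1}$, where $Z$ is an $n\times\lfloor\alpha n\rfloor$ standard Gaussian matrix. It has mean $1$ and variance $1/(\alpha-1)$.

**Proposition 4.1.** *Assume (C0), (C1) and (C3), with independent $N(0,\Lambda)$ noise columns. Suppose that the spectral distribution of $\Lambda$ tends to the inverse Wishart law, and put $s=y(\alpha-1)$.*

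*(i) The optimal filter $f^*$ is a positive multiple of $f_s$.*

*(ii) The bound of Theorem 3.1 holds with $r=g\sqrt{\mathcal I}$ if the final step selects $a$ when*

$$\log\mathrm{SNR}_a-\log\frac{\operatorname{tr}(S+sI)^{-1}}{\operatorname{tr}(S+sI)^{-2}}>2u\sqrt{\operatorname{Var}_{\hat\mu}(\hat f_s)\log p/n}.$$

*(iii) For every positive loading, the power index has efficacy strictly below $\mathcal I$.*

In this model the Ledoit–Wolf estimator [11] gives $I$ and $S$ limiting weights in the ratio $y:1/(\alpha-1)$. Its limiting loading is thus exactly $s$. The proposition concerns the index of PVA, and not its stopping rule.

The SNR index is not optimal in general. Suppose that $y=0$ and $\mu$ consists of two atoms. A polynomial can then vanish at both atoms and have $L(f)\ne0$, so $\mathcal I=\infty$. But $f_s$ has mean zero and only one root, so $e(f_s)<\infty$.

The least favourable spectrum in Theorem 3.3 is uniform on $[\lambda_-,\lambda_+]$. Its optimal filter is proportional to $\log\{(\lambda-\lambda_-)/(\lambda_+-\lambda)\}$.

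## 5. Conclusion

In the settings considered, one spectral functional determines the limit of variable selection under unknown dependence. Nulling followed by a fitted spectral filter approaches that limit. Over covariances with spectrum in a given interval, additional responses cannot push the threshold below (1.2).

The results require a Gaussian design and $k=o(n)$, whereas [26] allows certain deterministic designs and $k$ proportional to $n$. The lower bounds are for Gaussian noise. All results are asymptotic, and we have not studied the finite-sample choice of $D$.

## Appendix A: Existing results used in the proofs

For a standard Gaussian vector $x$, a symmetric matrix $M$ and $t>0$, diagonalization and Chernoff's bound give

$$P(x^TMx-\operatorname{tr}M>t)\le\exp\{-t^2/(4\|M\|_F^2+4\|M\|t)\}.\tag{A.1}$$

We also use the Gaussian Poincaré inequality, and concentration of Lipschitz functions on Gaussian space and on the sphere [2, 23].

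Two further bounds follow from the net argument of [23, Chapter 4]. A centred Gaussian $n\times J$ matrix whose covariance has bounded norm has spectral norm at most $C(\sqrt n+\sqrt J+t)$ with probability $1-2e^{-t^2}$. If its columns are independent $N(0,\Lambda)$ and $J\ge n$, then $\|EE^T/J-\Lambda\|\le C\sqrt{n/J}$ with probability $1-2e^{-n}$.

**Marchenko–Pastur equation** [21]. Let the columns of $E$ be independent $N(0,\Lambda)$, and let the spectral distribution of $\Lambda$ have a limit with Stieltjes transform $m_0$. Then $\varphi m=m_0(z/\varphi)$, where $\varphi=1-y-yzm$.

**Matrix models** [1, Theorem 1.1 and Proposition 2.1]. Let $V$ be a polynomial of even degree with positive leading coefficient. Let $\Lambda$ be a real symmetric matrix with density proportional to $\exp\{-\frac n2\operatorname{tr}V(\Lambda)\}$. Suppose that $\rho$ is a probability density on an interval, and that $V(t)-2\int\log|t-t'|\rho(t')dt'$ is constant on the interval and strictly larger outside it. Then the spectral distribution of $\Lambda$ tends to $\rho$ in probability. Any fixed neighbourhood of the interval contains all eigenvalues with probability at least $1-e^{-cn}$ for large $n$.

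## Appendix B: Technical details and proofs

### B.1. The information functional

*Proof of Proposition 2.1.* By (2.3), $L(f)^2\le\mathcal I\operatorname{Var}_\mu(f)$ for polynomials, which are dense in $L^2(\mu)$. The Riesz theorem gives $f^*$, with mean $L(1)=0$ and squared norm $\mathcal I$. Comparing expansions at infinity and continuing analytically gives

$$\int\frac{f^*(\lambda)\,d\mu(\lambda)}{\lambda-z}=G(z).$$

Contour integration extends the representation to analytic $f$. Taking imaginary parts of boundary values gives the formula for $f^*$.

For (ii), fix $\eta>0$ and write $m(t+i\eta)=h_\eta(t)+i\pi\rho_\eta(t)$. Since $G=-m^2$, the Cauchy–Schwarz inequality gives

$$4h_\eta(t)^2\rho_\eta(t)\le\frac1\pi\int\frac{\eta\,f^*(\lambda)^2}{(\lambda-t)^2+\eta^2}\,d\mu(\lambda).$$

Hence $4\int h_\eta^2\rho_\eta\le\mathcal I$. By Cauchy's theorem, $\int\operatorname{Im}m(t+i\eta)^3dt=0$, that is,

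$$4\int h_\eta^2\rho_\eta=\frac{4\pi^2}3\int\rho_\eta^3.\tag{B.1}$$

As $\eta\to0$, the density $\rho_\eta$ puts mass $1-o(1)$ on the $\delta$-neighbourhood of the interval. Hölder's inequality gives $\int\rho_\eta^3\ge(1-o(1))(\Delta+2\delta)^{-2}$. Let $\eta\to0$ and then $\delta\to0$. □

### B.2. The upper bound

An event is *overwhelming* if its probability is $1-O(p^{-M})$ for every $M$. We write $Z=o_*(a_n)$ if $|Z|\le\delta a_n$ is overwhelming for every $\delta>0$. We write $Z=O_*(a_n)$ if for every $M$ there is a $C$ with $P(|Z|>Ca_n)=O(p^{-M})$. All statements are uniform in $\Sigma$ and $a$.

Let $b_a^T$ be row $a$ of $B$. Since $k=o(J)$ and the correlation matrix has norm at most $K$, the following event is overwhelming:

$$\tfrac12J\gamma_a\le\|b_a\|^2\le2J\gamma_a\ \text{ for all }a,\qquad \|B_\nu\|^2\le CJ\max_{l\in\nu}\gamma_l\ \text{ for all }\nu\subseteq\nu_0.\tag{B.2}$$

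**Lemma B.1.** *Under (C0)–(C2), with overwhelming probability, $\hat\omega\subseteq\nu_0$ and $n\gamma_a\le C\epsilon$ for all $a\notin\hat\omega$.*

*Proof.* Fix $\omega\subseteq\nu_0$ and $a\notin\omega$. Write $x=x_a^{(1)}$, $P=P_\omega$ and $Y_\omega=Pxb_a^T+N$. Then $x$ is independent of $(P,N,b_a)$, and

$$t_a=(\|Px\|^2-1)\big(\|Px\|^2\|b_a\|^2+2x^TNb_a\big)+\big(\|N^Tx\|^2-\|N\|_F^2\big).$$

By (A.1) and the Gaussian tail bound, with probability $1-Ce^{-cn\epsilon^7}$,

$$\tfrac12n_1\le\|Px\|^2\le2n_1,\qquad|x^TNb_a|\le\epsilon^3\sqrt{n_1}\|N\|\|b_a\|,\qquad\big|\|N^Tx\|^2-\|N\|_F^2\big|\le\epsilon^3n_1\|N\|^2.$$

There are at most $2^kp$ pairs $(\omega,a)$, and $n\epsilon^7=(k+\log p)/\epsilon$. So these bounds hold for all pairs on an overwhelming event. We may also assume (B.2), $\|E\|^2\le K_1J$ and $\|X^{(1)}_{\nu_0}\|^2\le Cn_1$.

If $a$ is inactive, then $b_a=0$ and $N=Y_\omega$, so $t_a\le\epsilon^3n_1\|Y_\omega\|^2$. By induction, only active covariates are added.

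Suppose that the algorithm stops at $\omega\ne\nu_0$. Let $a$ have the largest variance component in $\nu_0\setminus\omega$. Then $\|N\|^2$, $\|Y_\omega\|^2$ and $n_1\|b_a\|^2$ are all at most $CJ(1+n_1\gamma_a)$. The stopping rule gives

$$cn_1^2J\gamma_a-C\epsilon^3n_1J(1+n_1\gamma_a)\le t_a\le C\epsilon^2n_1J(1+n_1\gamma_a).$$

Thus $n_1\gamma_a\le C\epsilon^2$ for large $n$. □

**Lemma B.2.** *Assume (C0)–(C2). Let $f$ and a random function $\hat f$ be real on the real axis and analytic on and inside a fixed contour around $[0,K_1+1]$. Suppose that $\sup|\hat f-f|=o_*(1)$ on the contour. Then, for $a\notin\hat\omega$, the index computed from $Y'$ and $x_a'$ satisfies*

$$T_{\hat f}(a)=T^0(a)+n\gamma_a\{L(f)+o_*(1)\}+o_*\big(\sqrt{\log p/n}\big).$$

*For all positive constants $w$ and $\mathsf v\ge\operatorname{Var}_\mu(f)$, the first term satisfies*

$$P\big(a\notin\hat\omega,\ |T^0(a)|>2w\sqrt{\mathsf v\log p/n}\big)\le p^{-w^2+o(1)}.$$

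*Proof.* The set $\hat\omega$ is a function of $(X^{(1)},B,E)$. Given these and $X^{(2)}_{\hat\omega}$, the vectors $x_l'$, $l\notin\hat\omega$, are independent $N(0,I_{n'})$. Write

$$Y'/\sqrt J=\bar E+\xi\beta^T,\qquad\xi=x_a'/\|x_a'\|,\qquad\beta=\|x_a'\|b_a/\sqrt J.$$

Conditionally, $\xi$ is uniform on the sphere and independent of $(\bar E,\beta)$.

Lemma B.1 and (B.2) give $\|\bar E-\Pi^TE^{(2)}/\sqrt J\|=O_*(\sqrt\epsilon)$ and $\|\beta\|^2=O_*(n\gamma_a)=O_*(\epsilon)$. Put $W=\bar E\bar E^T$ and $\tilde W=\bar E^T\bar E$. With overwhelming probability, the spectra of $W$ and $S$ lie in $[0,K_1+1]$. Since $n-n'=o(n)$, interlacing shows that both spectral distributions are within $o_*(1)$ of $\mu$. Their Stieltjes transforms $m_W$ and $m_S$ differ by $O_*(1/n)$ on the contour, because $S-W$ has rank at most two.

Set $\alpha(z)=\xi^T(W-z)^{-1}\xi$ and $\psi(z)=\xi^T(W-z)^{-1}\bar E\beta$. The Woodbury identity gives

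$$\xi^T(S-z)^{-1}\xi=\frac{\alpha}{(1+\psi)^2-z\alpha\,\beta^T(\tilde W-z)^{-1}\beta}.\tag{B.3}$$

The supremum of $|\alpha-m_W|$ over the contour is $C$-Lipschitz in $\xi$. Its conditional mean is $O(n^{-1/2})$, by Cauchy's formula on a slightly smaller contour. So it is $O_*(\sqrt{\log p/n})$. The same argument gives

$$\sup|\psi|=\|\beta\|\,O_*\big(\sqrt{\log p/n}\big)=o_*\big(\sqrt{\log p/n}\big).$$

Next, uniformly on the contour,

$$\beta^T(\tilde W-z)^{-1}\beta=n\gamma_a\{y\,m(z)-(1-y)/z+o_*(1)\}.\tag{B.4}$$

To see this, replace $\bar E$ by $\Pi^TE^{(2)}/\sqrt J$, at a cost of $n\gamma_aO_*(\sqrt\epsilon)$. For each fixed $\omega\subseteq\nu_0$ in place of $\hat\omega$, the new matrix is independent of $b_a\sim N(0,\gamma_aI_J)$. By (A.1), the quadratic form in $b_a$ is within $\epsilon J\gamma_a$ of its conditional mean, except with probability $Ce^{-c\epsilon^2J}$. This survives a union bound over the $2^k$ sets $\omega$. The normalized trace of the resolvent is $ym-(1-y)/z+o_*(1)$, and $\|x_a'\|^2/n=1+o_*(1)$. Equicontinuity gives uniformity in $z$, and (B.4) follows.

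Expanding (B.3), we obtain

$$\xi^T(S-z)^{-1}\xi-m_S=(\alpha-m_W)+n\gamma_a\{G(z)+o_*(1)\}+o_*\big(\sqrt{\log p/n}\big).$$

Multiply by $-\hat f(z)/(2\pi i)$ and integrate. This gives the expansion with $T^0(a)=\xi^TM\xi$, where $M$ is the traceless part of $f(W)$.

We have $\|M\|=O_*(1)$ and $\|M\|_F^2\le n\{\mathsf v+o_*(1)\}$. For $t=2w\sqrt{\mathsf v\log p/n}$, the event $\pm\xi^TM\xi>t$ is the event $x_a'^T(\pm M-tI)x_a'>0$. Apply (A.1) conditionally on $W$, with deviation $n't$. □

*Proof of Theorem 3.1.* The quantities in (2.4) are continuous in $y$ and in finitely many moments. Hence $\hat{\mathcal I}_D=\mathcal I_D+o_*(1)$, and Lemma B.2 applies to $\hat f_D$ with $\mathsf v=\mathcal I_D$. For an active covariate,

$$n\gamma_aL(f_D)\ge2r\sqrt{\mathcal I_D\log p/n}.$$

By Lemmas B.1 and B.2, an inactive covariate is selected with probability at most $p^{-u^2+o(1)}$. An active one is missed with probability at most $p^{-(r-u)^2+o(1)}$. Sum over the covariates. □

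### B.3. Two lemmas for the lower bounds

Put $\tau=n\gamma$, so that $\tau\to0$ and $n\tau^2=4g^2\log p\to\infty$. Let $\mathsf N=N(0,I_n)$ and $\mathbb B=\{x:\|x\|^2\le2n\}$.

Consider two laws $P_0,P_1$ of a pair $(x,\zeta)$, with $\ell=dP_1/dP_0$. Suppose that $x\sim\mathsf N$ under both, and that $x$ is independent of $\zeta$ under $P_0$. Let $\zeta$ determine an orthonormal basis and a symmetric matrix $A$. Write $A_d$ and $A_o$ for the diagonal and off-diagonal parts of $A$ in this basis. A test $\phi(x,\zeta)\in[0,1]$ is *sign-invariant* if it is unchanged by sign changes of the coordinates of $x$ in this basis. The first lemma shows that such a test can exploit only $A_d$.

**Lemma B.3.** *Suppose that there are $\zeta$-measurable events $\mathcal G$, with probability tending to one under both laws, on which the following hold uniformly.*

*(a) $\|A\|\le C$ and $\|A_d\|_F^2/n\to\mathcal J\in(0,\infty)$.*

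*(b) On $\mathbb B$, $\log\ell=\frac\tau2x^TAx+n\tau^2\chi(x)+o(n\tau^2)$, where $\chi=\chi_\zeta$ is $C/\sqrt n$-Lipschitz.*

*(c) $\log\int_{\mathbb B}\ell\,d\mathsf N=o(n\tau^2)$.*

*Put $d^2=n\tau^2\mathcal J/2$, and fix $\theta\in(0,1]$ and $\eta\in(0,1)$. If $\phi$ is sign-invariant and $\mathbb E_0\phi\le e^{-(\theta^2/2+2\eta)d^2}$, then for large $n$,*

$$\mathbb E_1(1-\phi)\ge e^{-\{(1-\theta)^2/2+2\eta\}d^2}.$$

*If $\theta=1$, then also $\mathbb E_1\phi\to0$.*

*Proof.* Fix $\zeta\in\mathcal G$. Let $Q_\theta$ and $R_\theta$ be the centred Gaussian laws with precision matrices $I-\tau(\theta A_d+A_o)$ and $I-\tau\theta A_d$.

*Step 1: replacing $\ell$ by a Gaussian density.* Extend $\chi$ to $\mathbb R^n$ with the same Lipschitz constant, and let $\chi_0$ be its median under $\mathsf N$. Put

$$\mathcal X=\{x\in\mathbb B:|\chi(x)-\chi_0|\le\tau^{1/3}\}.$$

Concentration gives $\mathsf N(\mathcal X^c)\le Ce^{-cn\tau^{2/3}}$. Since $\int(dQ_\theta/d\mathsf N)^2d\mathsf N=e^{O(n\tau^2)}$, the Cauchy–Schwarz inequality gives a bound of the same form for $Q_\theta(\mathcal X^c)$ and $Q_1(\mathcal X^c)$. Also $|\chi-\chi_0|\le C$ on $\mathbb B$. So (a) and (b) imply

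$$\log\int_{\mathbb B}\ell\,d\mathsf N=n\tau^2\chi_0+\frac\tau2\operatorname{tr}A+\frac{\tau^2}4\|A\|_F^2+o(n\tau^2).\tag{B.5}$$

Together with (c), this yields

$$\ell=e^{o(d^2)}\frac{dQ_1}{d\mathsf N}\ \text{ on }\mathcal X,\qquad\ell\le e^{Cd^2}\frac{dQ_1}{d\mathsf N}\ \text{ on }\mathbb B.\tag{B.6}$$

In particular, $P_1(\mathcal G,\,x\notin\mathcal X)\to0$.

*Step 2: averaging over signs.* Let $\bar Q_\theta$ be the average of $Q_\theta$ over all sign changes. Put $A'=(I-\tau\theta A_d)^{-1/2}A_o(I-\tau\theta A_d)^{-1/2}$. Evaluating the Gaussian integrals and expanding the determinants gives

$$\int\Big(\frac{d\bar Q_\theta}{dR_\theta}\Big)^2dR_\theta=\mathbb E_\varsigma\exp\Big\{\frac{\tau^2}2\sum_{i\ne j}(A'_{ij})^2\varsigma_i\varsigma_j+O(n\tau^3)\Big\},$$

where the $\varsigma_i$ are independent uniform signs.

The matrix $M=((A'_{ij})^2)$ has zero diagonal and bounded row sums, so $\|M\|\le C$. If $\varsigma$ is the sign vector of a standard Gaussian $Z$, then $\varsigma_i\varsigma_j=\frac\pi2\mathbb E(Z_iZ_j\mid\varsigma)$ for $i\ne j$. By Jensen's inequality, the integral is at most

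$$e^{O(n\tau^3)}\det(I-\pi\tau^2M/2)^{-1/2}=e^{o(d^2)}.\tag{B.7}$$

*Step 3: changing measure.* Put $\Xi=\frac\tau2(x^TA_dx-\operatorname{tr}A_d)$. Under $Q_\theta$, its mean is $\theta d^2+o(d^2)$. By (A.1), the sign-invariant set $\mathcal T=\{|\Xi-\theta d^2|\le\eta d^2\}$ satisfies $Q_\theta(\mathcal T^c)\le2e^{-c\eta^2d^2}$. Moreover,

$$\log\frac{dR_\theta}{d\mathsf N}=\theta\,\Xi-\frac{\theta^2d^2}2+o(d^2),\qquad\log\frac{dQ_1}{dQ_\theta}=(1-\theta)\Xi-\frac{(1-\theta^2)d^2}2+o(d^2).\tag{B.8}$$

Sign invariance gives $Q_\theta(\phi1_{\mathcal T})=\bar Q_\theta(\phi1_{\mathcal T})$. By Cauchy–Schwarz, (B.7) and (B.8),

$$Q_\theta(\phi)\le2e^{-c\eta^2d^2}+\big\{e^{(\theta^2/2+\eta+o(1))d^2}\,\mathsf N(\phi)\big\}^{1/2}.$$

Averaging over $\zeta$ and using the bound on $\mathbb E_0\phi$, we get $\mathbb E_0[1_{\mathcal G}Q_\theta(\phi)]\le e^{-c'd^2}$ for some $c'>0$.

If $\theta=1$, this and Step 1 give $\mathbb E_1\phi\le o(1)+e^{o(d^2)-c'd^2}\to0$. In general, (B.6) and (B.8) give

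$$\mathbb E_1(1-\phi)\ge e^{-\{(1-\theta)^2/2+\eta+o(1)\}d^2}\ \mathbb E_0\big[1_{\mathcal G}\,Q_\theta\big((1-\phi)1_{\mathcal X\cap\mathcal T}\big)\big],$$

and the last expectation tends to one. □

The second lemma identifies $A_d$ for Gaussian noise. Assume (C3), and let $\mathcal P$ be the precision operator of $E$ on $\mathbb R^{n\times J}$. Define

$$F=\mathcal PE,\qquad A=(FF^T-\mathbb EFF^T)/n.\tag{B.9}$$

Write $E=\sqrt J\,U\Delta\tilde U^T$, with $(U,\tilde U)$ chosen uniformly among all singular value decompositions. Let $s_1,\dots,s_n$ be the diagonal entries of $\Delta$, with $s_i=0$ for $i>J$. Put $a_{ij}=(U^TAU)_{ij}$.

Local averages of such eigenvector overlaps were computed for sample covariance matrices in [10]. Individual overlaps were controlled in [6, 13] through local laws, which rely on independence in the entries. We use instead an identity for infinitesimal rotations and a logarithmic divergence, in the spirit of the Mermin–Wagner argument [14].

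**Lemma B.4.** *Under (C1) and (C3), $\mathcal I(\mu)<\infty$, and $n^{-1}\sum_ia_{ii}^2\to\mathcal I(\mu)$ in probability.*

*Proof.* The matrix $F$ is Gaussian with covariance $\mathcal P$. So $\Upsilon=1+(\|E\|^2+\|F\|^2)/n$ has bounded moments, and is bounded by a constant with probability tending to one. Also $\|A\|\le C\Upsilon$.

*Step 1: averages against polynomials.* Put $\bar E=E/\sqrt J$, $W=\bar E\bar E^T$ and $\partial_{ij}=\partial/\partial\bar E_{ij}$. Two Gaussian integrations by parts give

$$\frac1n\mathbb E\operatorname{tr}(AW^q)=\frac1{n^2J}\,\mathbb E\sum_{i,l,j}\partial_{ij}\partial_{lj}(W^q)_{il}.$$

Direct differentiation gives

$$\sum_l\partial_{lj}(W^q)_{il}=q(W^{q-1}\bar E)_{ij}+\sum_{q_1+q_2=q-1}(W^{q_1}\bar E)_{ij}\operatorname{tr}W^{q_2},$$

$$\sum_{i,j}\partial_{ij}(W^q\bar E)_{ij}=(J+q)\operatorname{tr}W^q+\sum_{q_1+q_2=q-1}\operatorname{tr}W^{q_1}\operatorname{tr}W^{q_2+1}.$$

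Apply $\sum_{i,j}\partial_{ij}$ to the first identity and use the second. After normalization, the term $qW^{q-1}\bar E$ and the derivatives of $\operatorname{tr}W^{q_2}$ contribute $O(1/n)$. The remaining terms tend to (2.2).

The gradient of $n^{-1}\operatorname{tr}(AW^q)$ in $E$ has norm at most $C\Upsilon^{q+1}/n$. The Poincaré inequality therefore gives, for every polynomial $f$,

$$\frac1n\sum_ia_{ii}f(s_i^2)\to L(f)\quad\text{in probability}.\tag{B.10}$$

*Step 2: a rotation identity.* Lebesgue measure is invariant under left and right rotations. So, given $\Delta$, the pair $(U,\tilde U)$ has density proportional to $e^{-\mathcal H}$ with respect to Haar measure, where $\mathcal H=\langle E,\mathcal PE\rangle/2$.

Fix $i<j\le n$ and let $\Gamma=e_ie_j^T-e_je_i^T$. Let $\tilde\Gamma$ be the analogous $J\times J$ matrix if $j\le J$, and zero otherwise. A dot denotes the derivative at $t=0$ along $(Ue^{t\Gamma},\tilde Ue^{t\tilde\Gamma})$. Then

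$$\dot E=\sqrt J\,(s_j-s_i)\,UN_{ij}\tilde U^T,$$

where the $n\times J$ matrix $N_{ij}$ has ones at those of the positions $(i,j)$ and $(j,i)$ that exist, and zeros elsewhere. Put $F_{[ij]}=\langle U^TF\tilde U,N_{ij}\rangle$. It follows that

$$\dot{\mathcal H}=\sqrt J\,(s_j-s_i)F_{[ij]},\qquad\|\dot A\|\le C\sqrt\Upsilon\,|s_i-s_j|.$$

The derivative of $U^TAU$ is $U^TAU\Gamma-\Gamma U^TAU+U^T\dot AU$. Hence $\Phi=a_{ij}(a_{ii}-a_{jj})$ satisfies

$$\dot\Phi=(a_{ii}-a_{jj})^2-4a_{ij}^2+O(\Upsilon^2|s_i-s_j|).$$

Invariance of Haar measure gives $\mathbb E(\dot\Phi\mid\Delta)=\mathbb E(\Phi\dot{\mathcal H}\mid\Delta)$. Therefore

$$\mathbb E\{(a_{ii}-a_{jj})^2\mid\Delta\}\le\mathbb E\big\{4a_{ij}^2+C\Upsilon^2|s_i-s_j|\big(1+\sqrt n\,|a_{ij}F_{[ij]}|\big)\ \big|\ \Delta\big\}.$$

We have $\sum a_{ij}^2\le Cn\Upsilon^2$ and $\sum F_{[ij]}^2\le Cn^2\Upsilon$. Divide by $\eta+|s_i-s_j|$, sum over pairs and use Cauchy–Schwarz. For every $\eta>0$, with $C$ independent of $\eta$,

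$$\mathbb E\,\frac1{n^2}\sum_{i,j}\frac{(a_{ii}-a_{jj})^2}{\eta+|s_i-s_j|}\le C+\frac C{n\eta}.\tag{B.11}$$

*Step 3: passing to the limit.* With probability tending to one, the empirical law of the pairs $(s_i,a_{ii})$ is carried by a fixed compact set. Let the random measure $\varpi$ be any subsequential limit in distribution, and let $\varpi_1$ be its first marginal. Almost surely, $s^2$ has law $\mu$ under $\varpi$. By (B.10), $\int af(s^2)\,d\varpi=L(f)$ for all polynomials $f$.

Let $v(s)$ be the conditional variance of $a$ given $s$ under $\varpi$. For independent draws from $\varpi$, the conditional mean of $(a-a')^2$ given $(s,s')$ is at least $v(s)$. Let $n\to\infty$ and then $\eta\downarrow0$ in (B.11). This gives, almost surely,

$$\int v(s)\Big\{\int\frac{d\varpi_1(s')}{|s-s'|}\Big\}d\varpi_1(s)<\infty.$$

By the differentiation theorem for measures, $\liminf_{t\downarrow0}\varpi_1([s-t,s+t])/t>0$ for $\varpi_1$-almost every $s$. At such $s$, the inner integral equals $\int_0^\infty\varpi_1([s-t,s+t])\,t^{-2}dt=\infty$. Thus $v=0$ almost everywhere.

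So under $\varpi$, $a$ is a bounded function of $s^2$ that represents $L$. It follows that $\mathcal I<\infty$, that this function is $f^*$, and that $\int a^2d\varpi=\mathcal I$. The limit does not depend on the subsequence. □

### B.4. Proofs of the main results

*Proof of Theorem 3.2.* Lemma B.4 gives $\mathcal I<\infty$.

*Upper bound.* The empty selector has risk at most $k$. If $r^2>1-\vartheta$, then $u_r<r$ and $\vartheta-(r-u_r)^2=1-u_r^2$. Every sequence of rotated noise laws satisfies (C2). Apply Theorem 3.1 with $u=u_r$, and use $\mathcal I_D\uparrow\mathcal I$.

*Reduction to testing.* Let $x\sim\mathsf N$, $b\sim N(0,\gamma I_J)$ and $E$ be independent. Let $Y=E$ under $P_0$, and $Y=E+xb^T$ under $P_1$.

Take a selector with maximal risk $\mathcal R$. Draw Haar matrices $O_1,O_2$, and a uniform pair $(a,\nu)$ with $|\nu|=k-1$ and $a\notin\nu$. Set $x_a=O_1x$. Generate the other covariates and effects $b_l\sim N(0,\gamma I_J)$, $l\in\nu$, independently. Apply the selector to the response

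$$O_1YO_2^T+\sum_{l\in\nu}x_lb_l^T,$$

and let $\phi(x,Y)$ be the probability that it selects $a$. Counting false inclusions under $P_0$ and omissions under $P_1$ gives

$$\mathcal R\ge\max\{(p-k+1)\,\mathbb E_0\phi,\ k\,\mathbb E_1(1-\phi)\}.\tag{B.12}$$

The test is invariant under $(x,Y)\mapsto(O_1x,O_1YO_2^T)$. If $O_1$ changes signs in a basis $U$ of left singular vectors of $Y$, then $O_1YO_2^T=Y$ for some $O_2$. So $\phi$ is sign-invariant, with $\zeta=(Y,U)$ and $U$ chosen uniformly as above.

*Conditions of Lemma B.3.* Define $F$ and $A$ by (B.9), with $Y$ in place of $E$ and the expectation taken under $P_0$. By Lemma B.4, (a) holds with $\mathcal J=\mathcal I$ and $P_0$-probability tending to one. The same is true of the bound $\|F\|^2\le Cn$.

Define the symmetric matrix $\Omega_x$ by $b^T\Omega_xb=\langle xb^T,\mathcal P(xb^T)\rangle$. Then $\|\Omega_x\|\le K_0\|x\|^2$ and $\operatorname{tr}\Omega_x=x^T\mathbb E_0(FF^T)x$. Integrating out $b$ gives

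$$\ell=\det(I+\gamma\Omega_x)^{-1/2}\exp\Big\{\frac\gamma2x^TF(I+\gamma\Omega_x)^{-1}F^Tx\Big\}.$$

Expanding on $\mathbb B$ gives (b), with remainder $O(n\tau^3)$ and

$$\chi(x)=n^{-3}\Big\{\tfrac14\operatorname{tr}\Omega_x^2-\tfrac12x^TF\Omega_xF^Tx\Big\}.$$

Indeed, $\|\nabla\chi\|\le Cn^{-3}(J+\|F\|^2)\|x\|^3\le C/\sqrt n$ on $\mathbb B$.

For (c), we use the conditioned second moment method, as in [17]. Condition $P_1$ on the event $\{x\in\mathbb B,\ \|b\|^2\le2J\gamma\}$, whose probability tends to one. The second moment of the resulting likelihood ratio of $Y$ is $\mathbb E\exp(x^TMb)$. Here $M=\mathcal P(x'b'^T)$, and $(x,b)$ and $(x',b')$ are independent conditioned copies. Dropping the conditioning on $(x,b)$ bounds this by

$$(1+o(1))\,\mathbb E\det(I-\gamma MM^T)^{-1/2}=1+o(1),$$

since $\gamma\|M\|_F^2\le C\tau^2$. So the total variation distance between the two laws of $\zeta$ tends to zero. It follows that $\int_{\mathbb B}\ell\,d\mathsf N\to1$ in $P_0$-probability, which gives (c). It also follows that the events on which (a)–(c) hold have probability tending to one under $P_1$.

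*Conclusion.* We have $d^2=2r^2\log p$. If $r^2>1-\vartheta$, apply Lemma B.3 with $\theta=u_r/r$. Either $\mathbb E_0\phi>p^{-u_r^2-4\eta r^2}$, or $\mathbb E_1(1-\phi)\ge p^{-(r-u_r)^2-4\eta r^2}$. In both cases, (B.12) gives $\mathcal R\ge p^{1-u_r^2-4\eta r^2+o(1)}$, and $\eta$ is arbitrary.

If $r^2<1-\vartheta$ and $\mathcal R\le2k$, then $\mathbb E_0\phi\le p^{-(1-\vartheta)+o(1)}$. Lemma B.3 with $\theta=1$ and small $\eta$ gives $\mathbb E_1\phi\to0$. Hence $\mathcal R\ge(1-o(1))k$.

Finally, when $r^2>1-\vartheta$, the sign of $u_r-1$ is the sign of $r-1-\sqrt\vartheta$. At $r^2=1-\vartheta$ with $\vartheta>0$, exact selection is impossible because $\mathcal R_n$ is non-increasing in $g$. □

*Proof of Theorem 3.3.* *Upper bound.* The laws on $[\lambda_-,\lambda_+]$ form a compact set. On it, the continuous functions $\mathcal I_D$ increase to $\mathcal I$, which is at least $\mathcal I^\circ$ by Proposition 2.1(ii). So for each $\eta>0$, a single $D$ gives $\mathcal I_D>\mathcal I^\circ-\eta$ on the whole set.

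Any sequence of matrices $\Lambda$ in the class has a subsequence along which its spectral distribution converges. Along it, (C2) holds by Appendix A, since $n/J\to0$. Applying Theorem 3.1 to nearly worst-case sequences gives the uniform upper bound.

*A nearly least favourable prior.* Let $P_N$ be the Taylor polynomial of $(1-t^2)^{-1/2}$ of degree $2N$. Its coefficients of even powers are positive, and $P_N(t)\sqrt{1-t^2}\uparrow1$ on $(-1,1)$. Let $\rho=c_NP_N(t)\sqrt{1-t^2}$ be the normalized density. Then $\int\rho^3\to1/4$ as $N\to\infty$.

Let $V'$ be the polynomial part of $2\pi c_NP_N(z)\sqrt{z^2-1}$ at infinity. Then

$$V'(z)-2\int\frac{\rho(t)\,dt}{z-t}=2\pi c_NP_N(z)\sqrt{z^2-1},$$

because the difference of the two sides has no jump across $[-1,1]$, is bounded, and vanishes at infinity. The right side is purely imaginary on $[-1,1]$, positive to its right and negative to its left. So $V$ and $\rho$ satisfy the matrix model hypotheses of Appendix A.

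Now move $V$ and $\rho$ affinely to a closed interval inside $(\lambda_-,\lambda_+)$. On that interval, $V'(t)=2\,\mathrm{p.v.}\!\int\rho(t')(t-t')^{-1}dt'$. Write $V'[t,t']$ for the divided difference of $V'$. Symmetrization, and (B.1) with $\eta\downarrow0$, give

$$\mathcal J:=\int V'^2\rho=\iint V'[t,t']\rho(t)\rho(t')\,dt\,dt'=\frac{4\pi^2}3\int\rho^3.$$

By choosing $N$ large and the interval long, we can make $\mathcal J$ arbitrarily close to $\mathcal I^\circ$. Draw $\Lambda$ from the matrix model with potential $V$. It belongs to the class with probability at least $1-e^{-cn}$.

*Lower bound.* Let $\zeta=\Lambda$ under $P_0$ and $\zeta=\Lambda+\gamma xx^T$ under $P_1$. Given $(x,\zeta)$, draw $(a,\nu)$ and the other covariates as before, with $x_a=x$. We can then form the exact response covariance $\zeta+\gamma\sum_{l\in\nu}x_lx_l^T$ and simulate any number of responses from it. If it is not positive definite, set $\phi=0$. This gives (B.12) with $\mathcal R+pe^{-cn}$ in place of $\mathcal R$, and the extra term is smaller than every power of $p$. Both laws are rotation invariant. After averaging over rotations, the test is sign-invariant in the eigenbasis of $\zeta$.

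Let $\lambda_i$ be the eigenvalues of $\zeta$, and use coordinates in that basis. When $\|\zeta\|\le C$ and $x\in\mathbb B$,

$$\log\ell=\frac n2\{\operatorname{tr}V(\zeta)-\operatorname{tr}V(\zeta-\gamma xx^T)\}=\frac\tau2x^TV'(\zeta)x+n\tau^2\chi(x)+O(n\tau^3),$$

where $\chi(x)=-(4n^2)^{-1}\sum_{i,j}V'[\lambda_i,\lambda_j]x_i^2x_j^2$. Take $A=V'(\zeta)$, which is diagonal.

Under both laws, $\|\zeta\|\le C$ with probability tending to one, and the spectral distribution of $\zeta$ tends to $\rho$. This gives (a). The function $\chi$ is a fixed linear combination of products of two forms $x^T\zeta^qx/n$. This gives (b), and shows that $\chi_0\to-\mathcal J/4$.

By (B.5), condition (c) now reduces to $\operatorname{tr}V'(\zeta)=o(n\tau)$. Integration by parts under translations by multiples of $I$, and under dilations, gives

$$\mathbb E\{\operatorname{tr}V'(\Lambda)\}^2=\frac2n\mathbb E\operatorname{tr}V''(\Lambda),\qquad\mathbb E\operatorname{tr}\{\Lambda V'(\Lambda)\}=n+1.$$

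Since $|V''(t)|\le C+tV'(t)$, the first expectation is bounded. Adding $\gamma xx^T$ changes $\operatorname{tr}V'$ by $O(\tau)$ when $\|\Lambda\|\le C$ and $x\in\mathbb B$. As $n\tau\to\infty$, (c) holds with probability tending to one under both laws.

The end of the previous proof now gives the lower bounds with $r=g\sqrt{\mathcal J}$. Let $\mathcal J\to\mathcal I^\circ$. □

*Proof of Corollary 3.1.* The procedure depends on $Y$ only through $YY^T$, and the noise law is invariant under right rotations. So we may replace $B$ by $BO$, with $O$ an independent Haar matrix. Put $\gamma_a=\|b_a\|^2/J$. The law of $B$ was used only in (B.2), which now holds deterministically, and in (B.4). There, concentration on the sphere replaces (A.1). This proves the upper bounds.

The lower bounds used only independent effects of equal variance. Run them with variance $(1+\eta)\gamma$. Since $K>1$ and $k=o(J)$, the random matrix $B$ lies in the deterministic class except with probability $e^{-cn}$. This changes the risk by at most $pe^{-cn}$. Let $\eta\downarrow0$. □

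*Proof of Proposition 4.1.* The inverse Wishart law is a rescaled reciprocal of a Marchenko–Pastur law. Its Stieltjes transform therefore satisfies

$$w^2m_0^2+\{(\alpha+1)w-\alpha+1\}m_0+\alpha=0.$$

Put $\kappa=1+y\alpha$. Substituting $w=z/\varphi$ and $m_0=\varphi m$ gives

$$(z+s)\varphi m=\kappa zm+\kappa-1.$$

We also have $G=-\varphi m^2$ and $yzm^2=(1-y)m-\varphi m$. Eliminating $\varphi$ and $m^2$ gives

$$yG(z)=\Big\{\frac{\kappa^2-\kappa+y}{z+s}-\frac{\kappa^2s}{(z+s)^2}\Big\}m(z)+\frac{\kappa(\kappa-1)}{(z+s)^2}.$$

The last term is analytic near the support and does not contribute to $L$. So $yf^*$ is the function in braces. It has mean zero, and is therefore a positive multiple of $f_s$. This proves (i).

For (ii), apply Lemma B.2 to $(\lambda+s)^{-1}$ and $(\lambda+s)^{-2}$, and expand the logarithm. The statistic equals

$$T_{\hat f_s}(a)+O_*\{(n\gamma_a)^2+\log p/n\}.$$

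By Lemma B.1, this remainder is absorbed in the error terms of Lemma B.2. Since $L(f_s)>0$ and $e(f_s)=\mathcal I$, the proof of Theorem 3.1 applies with $\mathsf v=\operatorname{Var}_\mu(f_s)$.

For (iii), the support of $\mu$ is infinite. Otherwise $\mu$, which has mean one, would have a positive atom, and $G$ would have a triple pole there, contrary to Proposition 2.1(i). If the power index with loading $s'$ had efficacy $\mathcal I$, then $f^*$ would equal an affine function of $(\lambda+s')^{-1}$ on the support, and hence identically. This is impossible, since $f^*$ has a double pole. □
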